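# DC power grids with constant-power loads: A least-squares proof of the correspondence between feasibility and long-term voltage semi-stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a connected resistive DC grid with fixed positive source voltages, whose constant-power loads form a connected subgraph and may have demands of either sign. Jeeninga, De Persis and van der Schaft proved that each feasible demand is met by exactly one long-term voltage semi-stable operating point. They also showed that an initial value problem leads to this point, and that the feasible demands form an explicit intersection of half-spaces. We give a short proof of these results under the same assumptions. For an arbitrary demand we minimize the squared power shortfall minus a small multiple of the total voltage. In the limit we obtain either a semi-stable solution or a half-space that excludes the demand, so that existence, closedness and convexity follow together. Uniqueness follows from a quadratic identity.

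## I. Introduction

A resistive network can deliver only a limited amount of power. When its loads insist on fixed powers, the steady-state voltages must solve a system of quadratic equations, which may have many solutions or none. One wants to know which demands can be met, and whether they can be met at an operating point where extra demand lowers every voltage. The latter property is called long-term voltage stability.

Both questions were settled for DC grids by Jeeninga, De Persis and van der Schaft [1], [2]. Several earlier works bear on their theorem.

The paper [3] gives a sufficient condition for a stable solution of the closely related reactive power flow equations. The paper [4] derives a necessary condition for feasibility, in the form of a linear matrix inequality (LMI). The paper [5] obtains convexity of the solvability set from a general criterion for images of quadratic maps. The paper [6] uses monotone dynamical systems to find a dominant solution, which is stable for generic data. The paper [7] traces the exactness of convex relaxations to the sign pattern of the network matrices. The paper [8] combines fixed points and convex optimization to study the high-voltage solution of radial AC grids with a uniform resistance-to-reactance ratio.

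Our purpose is to show that the theorem of [1] follows from one elementary minimization.

### Contribution

Let $\mathcal F$ be the set of feasible demands and $\mathcal D$ the set of long-term voltage stable operating points. As in [1], the grid and its load subgraph are connected, the source voltages are positive, and demands have no sign restriction. We prove the following results. They are due to [1], and our contribution is the proof.

- **R1.** The set $\mathcal F$ is an explicit intersection of closed half-spaces, and so is closed and convex. It does not grow if nonpositive load voltages are admitted (Theorem 3.4; [1, Thm. 3.18]).
- **R2.** The power flow equations define a bijection from $\operatorname{cl}(\mathcal D)$ to $\mathcal F$ that takes $\partial\mathcal D$ onto $\partial\mathcal F$. Its inverse is computed by an initial value problem, with the endpoint taken as a limit for demands in $\partial\mathcal F$ (Theorem 3.5; [1, Thm. 3.17, Cor. 3.20]).
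- **R3.** Membership of $\mathcal F$, and of its interior, is decided by an LMI (Corollary 3.6; [1, Thm. 3.22]).
- **R4.** The supporting half-spaces of $\mathcal F$ and the points of $\operatorname{cl}(\mathcal D)$ have explicit parametrizations (Corollaries 3.7 and 3.8; [1, Thms. 3.12 and 3.7]).

Results R1 and R2 make up the main theorem. We now compare our proof with the earlier routes.

The proof in [1] first establishes R4, using Perron–Frobenius theory and a case analysis of the possible normal vectors. It then identifies the boundary of the convex hull of $\mathcal F$. It reaches the interior by continuing a differential equation to its maximal interval, and obtains uniqueness by reversing the path.

The route of [8] uses the Knaster–Tarski theorem for existence, squared voltages for convexity, and Karush–Kuhn–Tucker multipliers for stability. To reach R1 and R2 along it, one would also need a duality argument for the half-spaces and a treatment of singular Jacobians.

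Here a single construction (Lemma 3.3) produces the operating point, its semi-stability and the separating half-space. It treats interior, boundary and infeasible demands alike. The proof of R1 and R2 uses no Perron–Frobenius theory, separation theorem, fixed-point theorem, convex relaxation or continuation argument. Besides compactness and calculus, it needs one elementary fact on Z-matrices, proved in the Appendix.

Several ingredients are borrowed:

- The weighted sums of the power flow equations in Section III-A come from [4] and [1].
- Overbye [9] minimized the squared mismatch of unsolvable power flow problems, where the residual is a left null vector of the Jacobian.
- Producing multipliers from a quadratic penalty is a classical device [10].
- Maximizing an increasing function of the voltages, and reading stability off the multiplier, appears in [8].

What we add is the combination of a one-sided mismatch with a linear reward for voltage. Through inequality (9) below, it forces both the voltages and the residual to be strictly positive.

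### Organization

Section II states the problem. Sections III-A to III-C prove R1 and R2, and Section III-D derives R3 and R4. Section IV concludes.

### Notation and matrix definitions

We write $[x]$ for the diagonal matrix with diagonal $x$, $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$-th unit vector, and $\|x\|$ for the Euclidean norm. The vector $x_+$ has entries $\max(x_i,0)$. Inequalities between vectors or matrices are entrywise, and $x\gneqq0$ means $x\ge0$ and $x\ne0$. Closure, interior and boundary are denoted by $\operatorname{cl}$, $\operatorname{int}$ and $\partial$.

**Definition 1.1.** A square matrix $M$ is a *Z-matrix* if its off-diagonal entries are nonpositive. It is *irreducible* if each nonempty proper index set $\alpha$ admits $i\in\alpha$ and $j\notin\alpha$ with $M_{ij}\ne0$.

## II. The DC power flow problem

Take a connected resistive grid with $n$ loads and at least one source. Let $Y_{LL}$ and $Y_{LS}$ be the load–load and load–source blocks of its Kirchhoff (weighted Laplacian) matrix, and let $V_S>0$ be the source voltages. We abbreviate
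$$Y:=Y_{LL},\qquad b:=-Y_{LS}V_S,\qquad V_L^*:=Y^{-1}b .$$
The vector $b$ is called $\mathcal I_L^*$ in [1], and $V_L^*$ is the vector of open-circuit voltages.

The number $x^\top Yx$ is the power dissipated when the loads have voltages $x$ and the sources are grounded. By connectivity it is positive for $x\neq0$. Some load is adjacent to a source, so $b\gneqq0$. Like [1], we take the load subgraph to be connected, since otherwise the equations split over its components. Only the following properties are used below.

**Assumption 2.1.** The matrix $Y$ is a symmetric, positive definite, irreducible Z-matrix, and $b\gneqq0$.

This assumption is in force throughout.

### A. Feasible constant power demands

At load voltages $x$, the loads draw the currents $b-Yx$ and hence the powers
$$P(x):=[x](b-Yx).$$
We regard $P$ as a map on all of $\mathbb R^n$.

**Definition 2.2.** An *operating point* for a demand $p\in\mathbb R^n$ is a vector $x>0$ with $P(x)=p$. The set of *feasible* demands is $\mathcal F:=\{P(x)\mid x>0\}$.

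Since $Y$ is positive definite, the total power
$$\mathbf 1^\top P(x)=b^\top x-x^\top Yx \tag{1}$$
tends to $-\infty$ quadratically as $\|x\|\to\infty$. In particular, bounded sets have bounded preimages under $P$.

### B. Desirable operating points

The Jacobian of $P$ is $J(x)=[b-Yx]-[x]Y$.

**Definition 2.3** ([1], [3])**.** A vector $x>0$ is *long-term voltage stable* if $J(x)$ is invertible and $J(x)^{-1}<0$. These vectors form the set $\mathcal D$. The elements of $\operatorname{cl}(\mathcal D)$ are *long-term voltage semi-stable*.

The set $\mathcal D$ is open, so $\partial\mathcal D=\operatorname{cl}(\mathcal D)\setminus\mathcal D$. It is convenient to work with
$$A(x):=-J(x)^\top=Y[x]+[Yx-b].$$
For $x>0$ this is an irreducible Z-matrix, and $x\in\mathcal D$ means that it has a positive inverse. Proposition A.1(b) therefore gives a test for stability:
$$x>0,\quad \lambda>0,\quad A(x)\lambda\gneqq0\quad\Longrightarrow\quad x\in\mathcal D. \tag{2}$$

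### C. An example

**Example 2.4 (one load).** For $n=1$ we have $\mathcal D=(b/(2Y),\infty)$ and $\mathcal F=(-\infty,b^2/(4Y)]$. A demand $0<p<b^2/(4Y)$ has two operating points, and only the higher one is stable. The mismatch $(p-P(x))^2$ vanishes at both and cannot tell them apart. The squared shortfall $(p-P(x))_+^2$ vanishes on the whole interval between them. Subtracting $\varepsilon x$, with $\varepsilon>0$ small, moves its minimizer just past the upper end of that interval. There the voltage is stable and the shortfall is positive. Lemma 3.3 shows that the same happens for every $n$ and every $p$.

## III. A least-squares approach to DC power flow feasibility

We first attach weight vectors to semi-stable points and deduce uniqueness. We then carry out the minimization and assemble the main theorems.

### A. Weighted power and semi-stable operating points

Following [1], define
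$$h(\lambda):=\tfrac12([\lambda]Y+Y[\lambda]),\qquad \Lambda:=\{\lambda\in\mathbb R^n\mid h(\lambda)\text{ is positive definite}\}.$$
The entries of $h(\lambda)$ are $\frac12(\lambda_i+\lambda_j)Y_{ij}$. Its diagonal shows that every $\lambda\in\Lambda$ is positive. For $\lambda>0$ it is a symmetric irreducible Z-matrix. Put $\Lambda_1:=\{\lambda\in\Lambda\mid\mathbf 1^\top\lambda=1\}$.

The weighted power $\lambda^\top P(x)=x^\top[\lambda]b-x^\top h(\lambda)x$ is quadratic in $x$, with gradient $-A(x)\lambda$. Hence, for all $x,y,\lambda\in\mathbb R^n$,
$$A(x)\lambda=2h(\lambda)x-[\lambda]b, \tag{3}$$
$$\lambda^\top\big(P(y)-P(x)\big)=(x-y)^\top A(x)\lambda-(x-y)^\top h(\lambda)(x-y). \tag{4}$$

Let $\lambda\in\Lambda$. By (3), $A(x)\lambda=0$ holds exactly when $x$ equals
$$\varphi(\lambda):=\tfrac12h(\lambda)^{-1}[\lambda]b .$$
By (4), this point is the unique maximizer of $\lambda^\top P$ on $\mathbb R^n$. The maximum is
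$$s(\lambda):=\lambda^\top P(\varphi(\lambda))=\varphi(\lambda)^\top h(\lambda)\varphi(\lambda),$$
so
$$P(\mathbb R^n)\subseteq H_\lambda:=\{q\mid\lambda^\top q\le s(\lambda)\}. \tag{5}$$
Neither $\varphi(\lambda)$ nor $H_\lambda$ changes when $\lambda$ is multiplied by a positive number.

**Lemma 3.1.** *Let $x\in\operatorname{cl}(\mathcal D)$.*

*(i) We have $x>0$.*

*(ii) If $\lambda\gneqq0$ and $A(x)\lambda\ge0$, then $\lambda\in\Lambda$.*

*(iii) If $x\notin\mathcal D$, then $A(x)\lambda=0$ for some $\lambda\in\Lambda$.*

*Proof.* (i) A Z-matrix $M$ with a positive inverse has a positive diagonal, because $1=(MM^{-1})_{ii}\le M_{ii}(M^{-1})_{ii}$. By continuity the diagonal of $A(x)$ is nonnegative, which reads
$$\big(Y+\operatorname{diag}(Y_{11},\dots,Y_{nn})\big)x\ge b\gneqq0 .$$
So $x\ne0$. Since $x\ge0$, Proposition A.1(a) gives $x>0$.

(ii) Proposition A.1(a), applied to $A(x)$, gives $\lambda>0$. By (3), $2h(\lambda)x\ge[\lambda]b\gneqq0$. Thus $h(\lambda)$ is positive definite by Proposition A.1(b).

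(iii) Take $x_k\in\mathcal D$ with $x_k\to x$, and scale the positive vectors $A(x_k)^{-1}\mathbf 1$ to unit length. A limit point $\lambda$ of the scaled vectors satisfies $\lambda\gneqq0$ and $A(x)\lambda\ge0$. By (ii) it lies in $\Lambda$, and so is positive. Since $x\notin\mathcal D$, (2) forces $A(x)\lambda=0$. $\square$

**Lemma 3.2.** *Let $x\in\operatorname{cl}(\mathcal D)$, and let $y\in\mathbb R^n$ satisfy $y\neq x$ and $P(y)=P(x)$. Then $x\in\mathcal D$ and $y<x$.*

*Proof.* By (4), $(x-y)^\top A(x)\lambda>0$ for every $\lambda\in\Lambda$. Lemma 3.1(iii) then shows that $x\in\mathcal D$. For each $i$, the positive vector $\lambda=A(x)^{-1}e_i$ lies in $\Lambda$ by Lemma 3.1(ii). This choice gives $x_i-y_i>0$. $\square$

The conclusion $y<x$ is the strict high-voltage property of [2, Thm. 5.1].

### B. Minimizing the power shortfall

The next lemma is the heart of the proof. It does not assume that $p$ is feasible.

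**Lemma 3.3.** *For every $p\in\mathbb R^n$ there exist $x\in\operatorname{cl}(\mathcal D)$ and $\lambda\ge0$ such that*
$$p=P(x)+\lambda,\qquad A(x)\lambda=0. \tag{6}$$

*Proof.* For $0<\varepsilon\le1$ we minimize the continuously differentiable function
$$f_\varepsilon(x):=\tfrac12\big\|(p-P(x))_+\big\|^2-\varepsilon\mathbf 1^\top x \tag{7}$$
over $x\ge0$. Since $\sqrt n\,\|(p-P(x))_+\|\ge\mathbf 1^\top(p-P(x))$, equation (1) shows that $f_1(x)\to\infty$ as $\|x\|\to\infty$. Moreover, $f_\varepsilon(x)\ge f_1(x)$ for $x\ge0$, with equality at $0$. So $f_\varepsilon$ has a minimizer $x_\varepsilon$ in the compact set $\{x\ge0\mid f_1(x)\le f_1(0)\}$, which does not depend on $\varepsilon$.

Fix $\varepsilon$, and write $x=x_\varepsilon$ and $\lambda=(p-P(x))_+$. Every coordinate of $x$ is free to increase, so
$$\nabla f_\varepsilon(x)=A(x)\lambda-\varepsilon\mathbf 1\ge0. \tag{8}$$
The vectors $x$, $\lambda$ and $b$ are nonnegative and $Y$ is a Z-matrix. Therefore (3) gives, for each $i$,
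$$\varepsilon\le(A(x)\lambda)_i=\sum_jY_{ij}(\lambda_i+\lambda_j)x_j-\lambda_ib_i\le2Y_{ii}\lambda_ix_i. \tag{9}$$
Hence $x>0$ and $\lambda>0$. The first inequality makes $x$ an interior minimizer, so equality holds in (8). The second gives $\lambda=p-P(x)$. Together with (2), we have shown that
$$x_\varepsilon\in\mathcal D,\qquad p-P(x_\varepsilon)>0,\qquad A(x_\varepsilon)\big(p-P(x_\varepsilon)\big)=\varepsilon\mathbf 1 .$$
Now let $x$ be a limit point of $x_\varepsilon$ as $\varepsilon\to0$, and put $\lambda=p-P(x)$. $\square$

### C. One-to-one correspondence between $\mathcal F$ and $\operatorname{cl}(\mathcal D)$

**Theorem 3.4 (R1).** *Under Assumption 2.1,*
$$P(\operatorname{cl}(\mathcal D))=\mathcal F=P(\mathbb R^n)=\bigcap_{\lambda\in\Lambda_1}H_\lambda .$$
*In particular, $\mathcal F$ is closed and convex.*

*Proof.* By Lemma 3.1(i) and (5), each of the first three sets is contained in the next. Let $p$ lie in the last set, and take $x$ and $\lambda$ from Lemma 3.3. If $\lambda\ne0$, then $\lambda\in\Lambda$ by Lemma 3.1(ii), and $x=\varphi(\lambda)$. Then (6) gives
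$$\lambda^\top p=s(\lambda)+\|\lambda\|^2>s(\lambda),$$
contrary to $p\in H_\lambda$. So $\lambda=0$ and $p=P(x)\in P(\operatorname{cl}(\mathcal D))$. $\square$

**Theorem 3.5 (R2).** *Under Assumption 2.1 the following hold.*

*(i) The map $P:\operatorname{cl}(\mathcal D)\to\mathcal F$ is a bijection with a continuous inverse $Q$.*

*(ii) We have $P(\mathcal D)=\operatorname{int}(\mathcal F)$ and $P(\partial\mathcal D)=\partial\mathcal F$. For $p\in\partial\mathcal F$, the equation $P(y)=p$ has only one solution in $\mathbb R^n$.*

*(iii) For each $p\in\mathcal F$ there is exactly one continuous $\gamma:[0,1]\to\mathbb R^n$ with*
$$\gamma(0)=V_L^*,\qquad\dot\gamma(\theta)=J(\gamma(\theta))^{-1}p\quad(0\le\theta<1). \tag{10}$$
*It is $\gamma(\theta)=Q(\theta p)$, so $\gamma(1)$ is the semi-stable operating point for $p$. If $p\in\operatorname{int}(\mathcal F)$, the differential equation also holds at $\theta=1$.*

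*Proof.* (i) The map is onto by Theorem 3.4. If distinct $x,y\in\operatorname{cl}(\mathcal D)$ had the same image, Lemma 3.2 would give both $y<x$ and $x<y$. If $p_k\to p$ in $\mathcal F$, then the sequence $Q(p_k)$ is bounded by (1). Each of its limit points lies in $\operatorname{cl}(\mathcal D)$ and is mapped to $p$, so $Q(p_k)\to Q(p)$.

(ii) By the inverse function theorem $P(\mathcal D)$ is open, so it lies in $\operatorname{int}(\mathcal F)$. If $x\in\partial\mathcal D$, then $x=\varphi(\lambda)$ for some $\lambda\in\Lambda$ by Lemma 3.1(iii). Thus $P(x)$ lies on the boundary of $H_\lambda\supseteq\mathcal F$, and hence in $\partial\mathcal F$. By (i), both inclusions are equalities. The last claim follows from Lemma 3.2.

(iii) We have $0=P(0)\in\mathcal F$ by Theorem 3.4. The vector $x=Q(0)$ is positive and satisfies $[x](b-Yx)=0$, so $Q(0)=V_L^*$. The zero demand thus has the two solutions $0$ and $V_L^*$, and lies in $\operatorname{int}(\mathcal F)$ by (ii). By convexity, $\theta p\in\operatorname{int}(\mathcal F)$ for $0\le\theta<1$.

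On $\operatorname{int}(\mathcal F)$, the inverse function theorem shows that $Q$ is smooth with Jacobian $J(Q(\cdot))^{-1}$. So $\gamma(\theta)=Q(\theta p)$ satisfies the differential equation whenever $\theta p\in\operatorname{int}(\mathcal F)$, and it is continuous on $[0,1]$ by (i). The vector field $x\mapsto J(x)^{-1}p$ is smooth on the open set where it is defined. The solution of (10) is therefore unique on $[0,1)$, and continuity fixes its value at $1$. $\square$

For $p\in\partial\mathcal F$ the matrix $J(\gamma(1))$ is singular by Lemma 3.1(iii). The endpoint must then be read as a limit, as it is in the proof of [1, Thm. 3.17].

This completes the proof of the main theorem.

### D. The LMI condition and the parametrizations

For $\nu,p\in\mathbb R^n$ put
$$L(\nu,p):=\begin{pmatrix}2h(\nu)&[\nu]b\\ ([\nu]b)^\top&2\nu^\top p\end{pmatrix}.$$

**Corollary 3.6 (R3).** *We have $p\notin\mathcal F$ if and only if $L(\nu,p)$ is positive definite for some $\nu>0$. We have $p\notin\operatorname{int}(\mathcal F)$ if and only if $L(\nu,p)$ is positive semi-definite for some $\nu>0$.*

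*Proof.* For $\nu\in\Lambda$, the Schur complement of the upper left block is $2(\nu^\top p-s(\nu))$. So $L(\nu,p)$ is positive definite exactly when $\nu\in\Lambda$ and $p\notin H_\nu$. Theorem 3.4 now gives the first claim.

If $p\in\partial\mathcal F$, then $p=P(\varphi(\nu))$ for some $\nu\in\Lambda$, by Theorem 3.5(ii) and Lemma 3.1(iii). The Schur complement vanishes, so $L(\nu,p)$ is positive semi-definite. With the first claim, this covers every $p\notin\operatorname{int}(\mathcal F)$.

Conversely, the quadratic form of $L(\nu,p)$ takes the value $2\nu^\top(p-P(y))$ at the vector $(y^\top,-1)^\top$. If this form is nonnegative and $\nu>0$, then $\nu^\top q\le\nu^\top p$ for all $q\in\mathcal F$, so $p\notin\operatorname{int}(\mathcal F)$. $\square$

A closed half-space *supports* $\mathcal F$ if it contains $\mathcal F$ and its boundary meets $\mathcal F$.

**Corollary 3.7 (R4).** *The supporting half-spaces of $\mathcal F$ are exactly the $H_\lambda$ with $\lambda\in\Lambda_1$, and $\mathcal F\cap\partial H_\lambda=\{P(\varphi(\lambda))\}$.*

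*Proof.* We know that $\mathcal F=P(\mathbb R^n)$ and that $\varphi(\lambda)$ is the unique maximizer of $\lambda^\top P$. So $H_\lambda$ supports $\mathcal F$ at the stated point and nowhere else.

Conversely, let a half-space with outer normal $\nu\neq0$ support $\mathcal F$ at $P(x)$, where $x\in\operatorname{cl}(\mathcal D)$. Then $x$ maximizes $\nu^\top P$ on $\mathbb R^n$, so $A(x)\nu=0$ and $h(\nu)$ is positive semi-definite. The diagonal of $h(\nu)$ shows that $\nu\ge0$. Lemma 3.1(ii) gives $\nu\in\Lambda$. Hence $x=\varphi(\nu)$, and the half-space is $H_\nu$. $\square$

Only the next corollary uses the Perron–Frobenius theorem [11, Ch. 2], in the following form. An irreducible Z-matrix has exactly one eigenvector $\lambda>0$ with $\mathbf 1^\top\lambda=1$. Its eigenvalue $r$ is real and simple, so the pair $(\lambda,r)$ depends continuously on the matrix.

**Corollary 3.8 (R4).** *The map*
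$$\Psi(\lambda,r):=\tfrac12h(\lambda)^{-1}[\lambda](b+r\mathbf 1)$$
*is a homeomorphism from $\Lambda_1\times[0,\infty)$ onto $\operatorname{cl}(\mathcal D)$. The values $r>0$ give $\mathcal D$, and $r=0$ gives $\partial\mathcal D$. All three sets are simply connected.*

*Proof.* Let $\lambda\in\Lambda_1$ and $r\ge0$. By (3), $x=\Psi(\lambda,r)$ is equivalent to $A(x)\lambda=r\lambda$. The positive eigenvector of $h(\lambda)$ has a positive eigenvalue, so $h(\lambda)^{-1}>0$ by Proposition A.1(b). Thus $x=\Psi(\lambda,r)$ is positive. If $r>0$, then $x\in\mathcal D$ by (2). If $r=0$, then $x$ is a limit of such points and $A(x)$ is singular, so $x\in\partial\mathcal D$.

Conversely, for $x\in\operatorname{cl}(\mathcal D)$ let $(\lambda,r)$ be the Perron–Frobenius pair of $A(x)$. On $\mathcal D$, the relation $\lambda=rA(x)^{-1}\lambda$ gives $r>0$. By continuity $r\ge0$ on $\operatorname{cl}(\mathcal D)$, and so $\lambda\in\Lambda_1$ by Lemma 3.1(ii). Hence $x\mapsto(\lambda,r)$ is a continuous inverse of $\Psi$. The last claim holds because $h$ is linear, which makes $\Lambda_1$ convex. $\square$

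## IV. Conclusion

For DC grids satisfying Assumption 2.1, every demand splits as $p=P(x)+\lambda$, where $x$ is long-term voltage semi-stable and $\lambda\ge0$ is a shortfall. Either the shortfall vanishes, or it is the normal of a half-space that contains every feasible demand and excludes $p$. This alternative comes from minimizing (7). Together with the identity (4), it yields the convexity theorem, the one-to-one correspondence and the initial value problem of [1]. The parametrizations on which the original proof was built are not needed for these results, and can be derived afterwards.

## Appendix

### A. A property of irreducible Z-matrices

The following is classical; see [11, Ch. 6]. A proof is included to keep the argument self-contained.

**Proposition A.1.** *Let $M$ be an irreducible Z-matrix.*

*(a) If $u\gneqq0$ and $Mu\ge0$, then $u>0$.*

*(b) If $Mv\gneqq0$ for some $v>0$, then $M$ is invertible and $M^{-1}>0$. If $M$ is also symmetric, it is positive definite.*

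*Proof.* (a) Let $\alpha=\{i\mid u_i=0\}$, a proper index set. For $i\in\alpha$ we have $0\le(Mu)_i=\sum_{j\notin\alpha}M_{ij}u_j$, which forces $M_{ij}=0$ for all $j\notin\alpha$. By irreducibility, $\alpha$ is empty.

(b) We claim that $z\ne0$ and $Mz\ge0$ imply $z>0$. Otherwise $t:=\max_i(-z_i/v_i)$ is nonnegative. The vector $u=z+tv\ge0$ then has a zero entry and satisfies $Mu\ge0$, so $u=0$ by (a). But then $t>0$ and $Mz=-tMv$ has a negative entry, a contradiction.

Applied to $\pm z$ with $Mz=0$, the claim shows that $M$ is invertible. Applied to the columns of $M^{-1}$, it shows that $M^{-1}>0$. Finally, $M+\sigma I$ satisfies the same hypothesis for every $\sigma\ge0$, and so is invertible. Thus $M$ has no eigenvalue in $(-\infty,0]$, and is positive definite if it is symmetric. $\square$

## References

Statement numbers in [1] and [2] refer to the 2020 arXiv texts.

[1] M. Jeeninga, C. De Persis and A. van der Schaft, "DC power grids with constant-power loads—Part I: A full characterization of power flow feasibility, long-term voltage stability and their correspondence," *IEEE Trans. Autom. Control*, vol. 68, pp. 2–17, 2023. arXiv:2010.01076.

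[2] M. Jeeninga, C. De Persis and A. van der Schaft, "DC power grids with constant-power loads—Part II: Nonnegative power demands, conditions for feasibility, and high-voltage solutions," *IEEE Trans. Autom. Control*, vol. 68, pp. 18–30, 2023. arXiv:2011.09333.

[3] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Voltage collapse in complex power grids," *Nature Communications*, vol. 7, 10790, 2016.

[4] N. Barabanov, R. Ortega, R. Griñó and B. Polyak, "On existence and stability of equilibria of linear time-invariant systems with constant power loads," *IEEE Trans. Circuits Syst. I*, vol. 63, 2016.

[5] A. Dymarsky, "On the convexity of image of a multidimensional quadratic map," arXiv:1410.2254, 2014.

[6] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, vol. 65, 2020. See also arXiv:1809.08127.

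[7] J. Lavaei, A. Rantzer and S. Low, "Power flow optimization using positive quadratic programming," *Proc. 18th IFAC World Congress*, 2011.

[8] K. Dvijotham, E. Mallada and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms," *IEEE Control Systems Letters*, vol. 1, 2017. arXiv:1706.05290.

[9] T. J. Overbye, "A power flow measure for unsolvable cases," *IEEE Trans. Power Syst.*, vol. 9, 1994.

[10] E. J. McShane, "The Lagrange multiplier rule," *Amer. Math. Monthly*, vol. 80, 1973.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
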